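# Monotonicity of the Forward Search: a local limit theory for interchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Forward Search estimates a regression from subsets of growing size. An interchange occurs when an observation leaves the subset. Johansen and Nielsen (2010) asked whether interchanges are asymptotically negligible in samples without outliers. The present paper shows that they are not. We assume bounded i.i.d. regressors, a symmetric, strictly unimodal, Lipschitz error density, and a consistent start from a fixed proportion of the sample. The steps of the algorithm then converge locally to a stationary process driven by Poisson points. A positive proportion of the steps are interchanges. Away from the ends of the search, the lag needed to make the subsets nested is of exact order $\log n$. For normal errors the number of interchanges in the last $(n/\log n)^a$ steps has a non-degenerate Poisson limit, where $a$ is $2/3$, $3/4$ or $4/5$ according to the leverages of the design.

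Keywords: Forward Search, interchange, local limit, Poisson process, regeneration, outlier robustness.

JEL Classification: C2

## 1 Introduction

The Forward Search of Hadi and Simonoff (1993) and Atkinson and Riani (2000) fits a regression to $m$ observations and then selects the $m+1$ observations closest to the fit. The new subset need not contain the old one. Such an interchange is commonly regarded as unusual and is associated with clusters of outliers. In their discussion of Atkinson, Riani and Cerioli (2010), Johansen and Nielsen (2010), henceforth JN, asked what happens when there are no outliers. Their Potential Theorem 3.3 proposes that a given step is monotone with probability tending to one, or alternatively that the proportion of monotone steps tends to one.

The closest later work is Johansen and Nielsen (2016). For a wide class of regressors they prove that the forward residuals and estimators converge to Gaussian processes, and that the two test statistics in use differ by $\mathrm{o}_{\mathsf P}(n^{-1/2})$. Cerioli, Farcomeni and Riani (2014) prove consistency in the multivariate case. These results do not decide monotonicity. As JN observed, the spacing of the residuals and the change of the fit in one step are both of order $n^{-1}$.

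We find the limit of the algorithm at the scale $n^{-1}$, for bounded i.i.d. regressors and a consistent start. It follows that both versions of Potential Theorem 3.3 are false, for every design and error density covered by our assumptions. We then determine how much monotonicity remains. In the interior of the search the subsets are nested at lags of order $\log n$, and no smaller order will do. For normal errors they are exactly nested on a final stretch, and we find the limit distribution of its length. In the location model the limit process is described by two queues.

The preliminary contraction argument follows the idea of Johansen and Nielsen (2016). The main step is to find subsets that the search is forced to visit, and that are tied to a renewal process. It borrows the idea of regeneration from random walks in random environments, see Sznitman and Zerner (1999), and the idea of starting in the remote past from Propp and Wilson (1996).

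The algorithm and its limit are described in §2. The interior of the search is analysed in §3, the end in §4, and the location model in §5. Final comments follow in §6, and the main proofs are in an Appendix.

## 2 The algorithm

The model is $y_i=x_i'\beta+\sigma\varepsilon_i$, $i=1,\dots,n$. The location model of JN is the case $x_i=1$.

**Assumption 2.1** *The pairs $(x_i,\varepsilon_i)$ are i.i.d. The regressor $x_i$ is bounded, of fixed dimension and independent of $\varepsilon_i$, and $\Sigma=\mathsf E x_ix_i'$ is positive definite. The density $\mathsf f$ of $\varepsilon_i$ is symmetric, Lipschitz, and strictly decreasing on $[0,\infty)$.*

Let $\mathsf G$ be the distribution function of $|\varepsilon_i|$, and define
$$u_\psi=\mathsf G^{-1}(\psi),\qquad \rho_\psi=2u_\psi\mathsf f(u_\psi)/\psi,\qquad 0<\psi<1 .$$
Then $0<\rho_\psi<1$. Let $z$ have the distribution of $\pm\Sigma^{-1/2}x_i$, with an independent fair sign. Thus $z$ is symmetric, $\mathsf E zz'=I$, and $|z|\le M$ for some $M\ge1$.

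### 2.1 Description of the algorithm

Write $\hat\beta(S)$ for the least squares estimator based on the index set $S$. The set $S^{(m_0)}$ consists of the $m_0$ observations with the smallest absolute residuals from an initial estimator. For $m=m_0,\dots,n-1$ the steps are as follows.

1. Compute $\hat\beta^{(m)}=\hat\beta(S^{(m)})$ and all the residuals $|y_i-x_i'\hat\beta^{(m)}|$.
2. Let $S^{(m+1)}$ index the $m+1$ smallest of these.
3. Record the forward residual $\hat r^{(m)}$, which is the largest of them in $S^{(m+1)}$, and the deletion residual $\check r^{(m)}$, which is the smallest of them outside $S^{(m)}$.

Ties and singular normal equations may be resolved by any rule. No stopping rule is applied. Let $I_m=\#(S^{(m)}\setminus S^{(m+1)})$, so that step $m$ is an *interchange* if $I_m>0$.

**Assumption 2.2** *The initial estimator is consistent, and $m_0/n\to\psi_0\in(0,1)$.*

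### 2.2 The Poisson search

Near step $m=\psi n$, the residuals at the edge of the subset have mean spacing about $1/a_n$, where
$$a_n=2n\mathsf f(u_\psi)/\sigma .$$
Give each observation the mark $z_i=\pm\Sigma^{-1/2}x_i$, using the sign of its residual. Including observation $i$ lowers the absolute residual of observation $j$ by about $\rho_\psi z_i'z_j/a_n$. This suggests the following model.

Fix $0<\rho<1$. Let the points $(t,z)$ form a unit rate Poisson process in $t\in\mathbb R$, with independent marks distributed as $z$. The *height* of a point at *slope* $b$ is $t-z'b$. A set is *cut* by the *plane* $\theta=(c,b)$ if, at slope $b$, it contains all points of height less than $c$ and none of height greater than $c$.

Let $S_0$ consist of the points with $t\le0$. For a set $S$ differing from $S_0$ in finitely many points, put
$$Q(S)=\sum_{S\setminus S_0}(1,z)-\sum_{S_0\setminus S}(1,z).$$
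The first coordinate is the *size* of $S$. The other coordinates, multiplied by $\rho$, form the vector $b(S)$.

The *Poisson search* starts at $S_0$. Given $S_k$, put $b_k=b(S_k)$, and let $S_{k+1}$ be the set of size $k+1$ that is cut by a plane of slope $b_k$. At that slope, let $\hat c_k$ be the largest height in $S_{k+1}$ and $\check c_k$ the smallest height outside $S_k$. The step is summarized by
$$\xi_k=\{\#(S_k\setminus S_{k+1}),\ b_{k+1}-b_k,\ \hat c_{k+1}-\hat c_k,\ \hat c_k-\check c_k\}.$$

**Theorem 2.1** *As $k\to\infty$, the finite dimensional distributions of $(\xi_{k+j})_j$ converge to those of a stationary ergodic sequence $(\xi^\rho_j)_{j\in\mathbb Z}$. Let $\pi(\rho)$ and $\bar\pi(\rho)$ be the probabilities that the first and the last coordinate of $\xi_0^\rho$, respectively, are positive. Then*
$$0<\pi(\rho)\le\bar\pi(\rho)<1 .$$

## 3 The interior of the search

### 3.1 The local limit

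The sample version of $\xi_k$ is
$$\xi_{n,m}=\{I_m,\ a_n\Sigma^{1/2}(\hat\beta^{(m+1)}-\hat\beta^{(m)}),\ a_n(\hat r^{(m+1)}-\hat r^{(m)}),\ a_n(\hat r^{(m)}-\check r^{(m)})\}.$$

**Theorem 3.1** *Suppose Assumptions 2.1 and 2.2 hold, and $m=\psi n+\mathrm O(1)$ with $\psi_0<\psi<1$. Then the finite dimensional distributions of $(\xi_{n,m+j})_j$ converge to those of $(\xi_j^{\rho_\psi})_j$. Moreover, $\mathsf P(\hat r^{(m)}>\check r^{(m)})\to\bar\pi(\rho_\psi)$.*

**Comment 3.1** The error distribution enters the limit only through $\rho_\psi$, which is the coefficient of the initial estimator in Theorem 5.2 of JN. For normal errors it is about $0.86$, $0.63$ and $0.38$ at $\psi=0.5$, $0.75$ and $0.9$.

**Comment 3.2** The two test statistics compared in §2.2 of JN are $\check r^{(m)}$ and $\hat r^{(m)}$, divided by the same scale estimator. They differ with a limiting probability strictly between zero and one. The difference $\hat r^{(m)}-\check r^{(m)}$ has a non-degenerate limit at the rate $n$.

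### 3.2 Monotonicity

The next result disproves both versions of Potential Theorem 3.3 of JN.

**Corollary 3.1** *Under the assumptions of Theorem 3.1,*
$$\mathsf P(S^{(m)}\subset S^{(m+1)})\to1-\pi(\rho_\psi)<1,$$
$$\frac1{n-m_0}\sum_{j=m_0}^{n-1}1_{(S^{(j)}\subset S^{(j+1)})}\xrightarrow{\mathsf P}1-\frac1{1-\psi_0}\int_{\psi_0}^1\pi(\rho_\psi)\,d\psi<1 .$$

**Proof of Corollary 3.1.** The first statement is part of Theorem 3.1. Let $g_j=1_{(I_j>0)}$, with $g_j=0$ outside the search. For fixed $J$,
$$n^{-1}\sum_j g_j=\int_{\psi_0}^1J^{-1}\sum_{j=1}^Jg_{\lfloor n\psi\rfloor+j}\,d\psi+\mathrm o(1).$$
Apply Theorem 3.1 and bounded convergence. The upper limit of the $L^1$ distance from this quantity to $\int_{\psi_0}^1\pi(\rho_\psi)d\psi$ is then at most
$$\int_{\psi_0}^1\mathsf E|\bar g_J^\psi-\pi(\rho_\psi)|\,d\psi,$$
where $\bar g_J^\psi$ is the proportion of interchanges in $J$ steps of the limit sequence. This vanishes as $J\to\infty$, by the ergodic theorem. ■

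Monotonicity is restored if subsets further apart are compared.

**Theorem 3.2** *Suppose Assumptions 2.1 and 2.2 hold, and $\psi_0<\psi_1<\psi_2<1$. Let $L_n$ be the largest $\ell$ such that $S^{(m)}\not\subset S^{(m+\ell)}$ for some $n\psi_1\le m<m+\ell\le n\psi_2$, or zero if there is none. There are constants $0<c<C<\infty$ such that, with probability tending to one,*
$$c\log n\le L_n\le C\log n,\qquad \max_{n\psi_1\le m\le n\psi_2}\{I_m+n(\hat r^{(m)}-\check r^{(m)})\}\le C\log n .$$

## 4 The end of the search

### 4.1 The last interchanges

For normal errors $\rho_\psi\to0$ as $\psi\to1$. An interchange then needs several residuals to lie unusually close together. How many depends on the leverages $h_{ij}=x_i'\Sigma^{-1}x_j$. Define
$$d=\begin{cases}2&\text{if }\mathsf P(|h_{12}|>h_{11})>0,\\ 4&\text{if }h_{11}\text{ is almost surely constant},\\ 3&\text{otherwise.}\end{cases}$$
The first two cases are disjoint by the Cauchy–Schwarz inequality.

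Consider $d+1$ points $(t_i,z_i)$, with $0=t_0<t_1<\dots<t_d$ and independent marks distributed as $z$. The *finite search* starts from the empty set. From a set $S$ of $k$ points it moves to the $k+1$ points with the smallest values of $t_i-z_i'\sum_{j\in S}z_j$. Let $\kappa$ be the expected Lebesgue measure of the set of $(t_1,\dots,t_d)$ for which this search has an interchange.

**Theorem 4.1** *Suppose Assumption 2.1 holds with standard normal $\varepsilon_i$. Let the initial subset be arbitrary, with $\limsup m_0/n<1$. Put $K_n=(n/\log n)^{d/(d+1)}$. Then $0<\kappa<\infty$. For each $\tau>0$, the number of interchanges among the last $\lfloor\tau K_n\rfloor$ steps converges in distribution to a Poisson variable with mean*
$$\mu(\tau)=\kappa\,2^d\Big(\frac{\tau}{d+1}\Big)^{d+1}.$$

**Comment 4.1** The length of the final monotone stretch, divided by $K_n$, therefore has a Weibull limit with survival function $e^{-\mu(\tau)}$. In particular, the last $k_n$ subsets are nested with probability tending to one if and only if $k_n=\mathrm o(K_n)$.

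### 4.2 Examples

For a regression on an intercept and a bounded continuous variable, $d=2$ and $K_n=(n/\log n)^{2/3}$. Whenever $d=2$, an interchange occurs exactly when $t_j<z_j'z_0-|z_0|^2$ for $j=1,2$. Hence
$$\kappa=\tfrac18\mathsf E\{(|h_{12}|-h_{11})_+(|h_{13}|-h_{11})_+\}.\tag{4.1}$$

In a one-way layout with unequal group probabilities, $d=3$ and $K_n=(n/\log n)^{3/4}$. With equal probabilities, $d=4$ and $K_n=(n/\log n)^{4/5}$. The latter case includes the location model.

**Corollary 4.1** *In the normal location model, Theorem 4.1 holds with $K_n=(n/\log n)^{4/5}$ and $\mu(\tau)=2\tau^5/9375$.*

**Proof of Corollary 4.1.** By Lemma A.5, only the step from three to four points can be an interchange. Points with the same mark keep their order. So the two entering points have the same mark, say $+1$, and the leaving point has mark $-1$. For that point to leave, the slope must exceed its value when the point was selected. This forces the marks to be $(-1,1,1,1,1)$. The slope is then $1$, and the condition for an interchange is $t_4<2$. Counting both signs gives $\kappa=2\cdot2^{-5}\cdot2^4/4!=1/24$. ■

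## 5 The location model

With marks $\pm1$, the two edges of the subset behave like queues with unit rate Poisson arrivals and constant service time $\rho$. The stationary waiting time of such a queue has Erlang's distribution function, see Takács (1967),
$$\mathsf W(y)=(1-\rho)\sum_{0\le j\le y/\rho}e^{y-j\rho}\frac{(j\rho-y)^j}{j!},\qquad y\ge0 .$$

**Theorem 5.1** *In the location model the Poisson search splits, after finitely many steps, into runs of i.i.d. lengths. A run has length $j\ge1$ with probability $e^{-\rho j}(\rho j)^{j-1}/j!$. The set at the end of a run contains all earlier sets. The number of runs with an interchange during the first $k$ steps, divided by $k$, converges almost surely to*
$$\Lambda(\rho)=\int_0^\infty e^{-y-\rho}\,\mathsf W(y)\Big\{1-\frac{\mathsf W(y+2\rho)}{\mathsf W(y+3\rho)}\Big\}dy .$$
*In particular, $\pi(\rho)\ge\Lambda(\rho)$.*

**Comment 5.1** The waiting time is a geometric sum of uniform variables on $(0,\rho)$. For small $\rho$, the sums with three terms give $\Lambda(\rho)=\rho^4/24+\mathrm O(\rho^5)$, in agreement with $\kappa=1/24$. The fourth power may help to explain why the search can appear to be monotone.

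## 6 Some final comments

### 6.1 Interchanges as a diagnostic

In a large sample, the occurrence of interchanges is not in itself evidence of outliers. Their size is more informative. Under the assumptions of Theorem 3.2, no interior step expels more than a constant times $\log n$ observations, with probability tending to one. The limit distribution of $I_m$ can be approximated by simulating the Poisson search.

### 6.2 Generalizations

Boundedness and independence of the regressors are both used in the regeneration argument. We have not proved the results for unbounded regressors, time series, or the multivariate search. Nor do we have a closed form for $\pi(\rho)$, since a run in Theorem 5.1 can contain several interchanges.

## A Proofs of main theorems

By equivariance we take $\beta=0$, $\sigma=1$ and $\Sigma=I$. Constants $C$ may change from line to line. "With high probability" means with probability tending to one.

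### A.1 Regeneration in the Poisson model

**Lemma A.1** *Almost surely, as $s\to\infty$,*
$$\sup\{|Q(S)-\theta|:\ S\text{ is cut by }\theta,\ |\theta|\le s\}=\mathrm o(s).\tag{A.1}$$

**Proof of Lemma A.1.** For fixed $\theta$, the value of $Q$ on the set below $s\theta$ is a compound Poisson process in $s$. Its mean is $s\theta$, since $(1,z)$ has second moment matrix $I$. Apply the strong law at the points $\theta_i$ of a finite $\eta$-net of the unit ball, and at $\theta_i\pm(2M\eta,0)$. Suppose $|\theta-s\theta_i|\le\eta s$. Sets cut by these two planes differ only in points between the planes $s\{\theta_i\pm(2M\eta,0)\}$. There are $4M\eta s+\mathrm o(s)$ such points. Let $\eta\to0$. ■

We next define an auxiliary search that never expels a point. Suppose the points on or below $\theta=(c,b)$ form the set $S$, and that the points above are conditionally Poisson. Define the error $e=b(S)-b$. If $e\ne0$, replace $\theta$ by
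$$\theta+(M|e|,e).$$
The new plane lies above the old one, since $M|e|+z'e\ge0$. The number of points between them is Poisson with mean $M|e|$. The sum of their marks has mean $e$ and total variance at most $M^3|e|$. The new error $\tilde e$ is $\rho$ times this sum. Hence
$$\mathsf E|\tilde e|\le\rho|e|+(M^3|e|)^{1/2},\qquad\mathsf P(\tilde e=0)\ge\exp(-M|e|).$$

Put $V(e)=|e|+C1_{(e\neq0)}$. For sufficiently large $C$,
$$\mathsf EV(\tilde e)\le V(e)-(1-\rho)|e|/2 .$$
This follows from the first bound for large $|e|$, and from both bounds for bounded $|e|$. The successive errors therefore satisfy
$$\mathsf E\sum_j|e_j|\le C(|e_0|+1).\tag{A.2}$$
In particular $e_j\to0$, so by the second bound the error reaches zero in finitely many steps. The expected displacement of the plane and the expected number of new points are also at most $C(|e_0|+1)$.

Call a plane with zero error *clean*. A *cycle* starts at a clean plane and raises it, without tilting, until it meets a point. The rise is a standard exponential variable, called the *gap*. The cycle includes this point and then follows the auxiliary search to the next clean plane.

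The maps $(t,z)\mapsto(t-c-z'b,z)$ preserve the Poisson law. Thus the cycles are i.i.d. when each is viewed from its starting plane. The number of points in a cycle has finite mean and equals one with positive probability. By symmetry of the marks, the change of slope has mean zero.

Now join a two-sided i.i.d. sequence of cycles. Denote the clean planes by $\theta^j=(c^j,b^j)$, $j\in\mathbb Z$, with $\theta^0=0$. Let $A^j$ be the set of points in the cycles before $\theta^j$, and define $Q$ relative to $A^0$. Then $b(A^j)=b^j$. Viewed from $\theta^j$, the later points are Poisson and independent of the earlier cycles. As $|j|\to\infty$, $b^j/j\to0$ and $c^j/j$ has a positive limit.

*This configuration also satisfies (A.1).* To see this, fix $\eta>0$, and let $U_j$ be the supremum of
$$|Q(S)-Q(A^j)-(\theta-\theta^j)|-\eta|\theta-\theta^j|$$
over sets $S$ cut by planes in the cone $c-c^j>M|b-b^j|$. The $U_j$ are finite by Lemma A.1 and form a stationary ergodic sequence. Choose $U$ with $\mathsf P(U_0\le U)>0$. By the ergodic theorem, for all large $s$ there is a $j<0$ such that $U_j\le U$, $|\theta^j|\le Cs$, and the cone contains the ball $|\theta|\le s$. Here $C$ does not depend on $\eta$. Apply the bound to $S$ and to $A^0$ and subtract. This gives $|Q(S)-\theta|\le2\eta(C+1)s+2U$, as required.

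### A.2 Subsets that the search must visit

An *approximate search* is a sequence $(S_k,b_k)$, $k\ge k_1$, with $|b_k-b(S_k)|\le1$, in which $S_{k+1}$ has size $k+1$ and is cut by a plane of slope $b_k$. Put
$$\delta=\frac1{4M},\qquad\eta=\frac{(1-\rho)\delta}4,\qquad g(J)=2M(MJ+1).$$
We shall use the following fact.

(F) At slopes with $|b|\le MJ+1$, two points whose values of $t$ differ by more than $g(J)$ keep their order.

Let $B$ be the supremum of $|Q(S)-\theta|-\eta|\theta|$ over sets cut by planes with $c+M|b|<0$. It is finite and depends only on the cycles before $\theta^0$. Fix $B_0\ge0$ with $\mathsf P(B\le B_0)>0$, and an integer $k_*\ge2(B_0+2)/\{(1-\rho)\delta\}$.

Call $\theta^0$ a *gate* if $B\le B_0$ and the next gap exceeds $g(k_*)$. The same definition applies to $\theta^j$ after moving the origin there. The two conditions are independent, so gates have positive frequency in both directions.

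**Lemma A.2** *If $\theta^0$ is a gate, every approximate search with $k_1<-k_*$ and $|b_{k_1}|\le\delta|k_1|$ has $S_0=A^0$.*

**Proof of Lemma A.2.** Suppose $j>k_*$ and $|b_{-j}|\le\delta j$. The planes $(c,b_{-j})$ with $-3j/2\le c\le-j/2$ satisfy $c+M|b_{-j}|<0$ and have norm at most $2j$. Sets cut by them therefore satisfy
$$|Q(S)-\theta|\le2\eta j+B_0\le(1-\rho)\delta j-2<j/4-1 .$$
The sizes at the two extreme levels thus lie on either side of $-j+1$. So one of these planes cuts $S_{-j+1}$. It follows that $S_{-j+1}\subset A^0$ and
$$|b_{-j+1}|\le\rho\delta j+\{(1-\rho)\delta j-2\}+1\le\delta(j-1).$$
By induction, $S_{-k_*}\subset A^0$.

If $-k_*\le k<0$ and $S_k\subset A^0$, then $|b_k|\le Mk_*+1$. By (F), the points of $A^0$ are lower than all others, so $S_{k+1}\subset A^0$. At size zero the inclusion is an equality. ■

**Lemma A.3** *For large $J$ there is an event $H_J$ of probability at least $\exp(-CJ)$, determined by the points with $0<t\le3g(J)$, with the following properties. On $H_J$ the first gap exceeds $g(J)$, and every approximate search with $S_0=A^0$ has $S_1\not\subset S_J$.*

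**Proof of Lemma A.3.** Choose $v\ne0$ in the support of $z$, and a small $\epsilon>0$. Write $\alpha=\rho|v|^2$ and $g=g(J)$. Let $H_J$ be the event that $0<t\le3g$ contains exactly the following points:

- one point in $(g,g+1)$, with mark within $\epsilon$ of $-v$;
- $J$ points in $(g+2M+1,g+\alpha J)$, with marks within $\epsilon$ of $v$.

With $q=\mathsf P(|z-v|<\epsilon)$, its probability is
$$\exp(-3g)\,q^{J+1}(\alpha J-2M-1)^J/J!\ge\exp(-CJ).$$

By (F), each of $S_1,\dots,S_J$ consists of $A^0$ and some of these $J+1$ points. The first point belongs to $S_1$, since $|b_0|\le1$. Further, $b_{J-1}=\rho Jv+\mathrm O(\epsilon J+1)$. At this slope the first point has height $g+\alpha J+\mathrm O(\epsilon J+1)$. The other $J$ points have heights at most $g+\mathrm O(\epsilon J+1)$. For small $\epsilon$ and large $J$, the first point is therefore not in $S_J$. ■

We can now construct the limit. Start the exact search at $A^j$. Almost surely it meets no ties, because the possible slopes are finite sums of marks times $\rho$, while the values of $t$ have continuous distributions given the marks.

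By Lemma A.2, this search visits any given gate once $j$ is sufficiently negative. Its set of size $k$ is therefore eventually constant as $j\to-\infty$. This defines a two-sided search that visits every gate and commutes with shifts of the cycles.

Lay the cycles along $\mathbb Z$ according to their numbers of points, and take the stationary version of this marked renewal process. It is ergodic. The steps of the two-sided search then form a stationary ergodic sequence, which we take as $(\xi^\rho_j)$.

**Lemma A.4** *Let $K\to\infty$. Take a Poisson process on $t>0$ independent of $(e,k)$, where $e/K\to0$ and $k/K\to1$ in probability. Put $b(S)=e+\rho\sum_Sz$. Suppose that $(S_j,b_j)$, $K/2\le j\le3K/2$, satisfy*
$$\max_j|b_j-b(S_j)|=\mathrm o_{\mathsf P}(1),\qquad\max_j|b_j|=\mathrm o_{\mathsf P}(K).$$
*Suppose also that, with high probability, each $S_{j+1}$ consists of $j+1$ lowest points at slope $b_j$. Then:*

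*(i) The finite dimensional distributions of $(\xi_{k+j})_j$ converge to those of $(\xi^\rho_j)_j$, and $\mathsf P(\hat c_k>\check c_k)\to\bar\pi(\rho)$.*

*(ii) For some $c>0$, with high probability, $S_j\not\subset S_{j+\ell}$ for some $j$ and some $\ell\ge c\log K$.*

**Proof of Lemma A.4.** Start the auxiliary search at the plane $0$ with error $e$. By (A.2), it reaches a clean plane of norm $\mathrm o_{\mathsf P}(K)$ after collecting $\mathrm o_{\mathsf P}(K)$ points. The later cycles are i.i.d. and independent of this history.

Take an independent stationary renewal sequence of cycles. The cycle sizes are aperiodic with finite mean. So the two sequences have a common renewal after $\mathrm O_{\mathsf P}(1)$ further points, see Lindvall (1992). From that renewal onwards, give the stationary sequence the cycles of the original one. It remains stationary and independent of the earlier history, which includes $k$.

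By Lemma A.1, the planes cutting $S_j$ have level $j+\mathrm o_{\mathsf P}(K)$. They lie above the common clean plane with high probability. Thus $(S_j,b_j)$ is an approximate search in the stationary configuration.

The clean planes with sizes between $K/2$ and $3K/2$ have slopes that are uniformly $\mathrm o_{\mathsf P}(K)$. By Lemma A.2, with high probability the search visits every gate with size between $3K/4$ and $5K/4$.

For fixed $J$, the last gate before $k-J$ is at distance $\mathrm O_{\mathsf P}(1)$ from $k$, by stationarity. The exact search has no ties, and the configuration is locally finite. With high probability, slope errors of order $\mathrm o_{\mathsf P}(1)$ therefore change none of the relevant comparisons of heights between that gate and step $k+J+2$. This proves (i).

For (ii), consider the clean planes with $B\le B_0$ and size between $3K/4$ and $K$. By the ergodic theorem their number is of order $K$. Select them successively, at least $K^{1/2}$ cycles apart. This gives a number of stopping times of order $K^{1/2}$.

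Let $J$ be a small multiple of $\log K$. At each selected plane, the event $H_J$ is decided by the next $\lceil K^{1/2}\rceil$ cycles unless their gaps sum to less than $3g(J)$. The exception has probability $\mathrm o(K^{-1})$. So the conditional probability that $H_J$ occurs and is decided in time is at least $K^{-1/4}$. With high probability this happens at some selected plane. That plane is a gate, and Lemma A.3 gives (ii). ■

**Proof of Theorem 2.1.** By Lemma A.1, for every $\epsilon>0$ there is a finite random $U$ with $|Q(S)-\theta|\le\epsilon|\theta|+U$ whenever $\theta$ cuts $S$. For $\epsilon\le1/2$, the plane cutting $S_{k+1}$ then has norm at most $2(k+1+|b_k|+U)$. Hence
$$|b_{k+1}|\le(\rho+2\epsilon)|b_k|+2\epsilon(k+1)+2U .$$
It follows that $b_k/k\to0$ and $\hat c_k/k\to1$, so $S_k\supset S_0$ for large $k$. Lemma A.4 with $e=0$ gives the convergence.

By Lemma A.3, a positive fraction of the clean planes are gates followed by an interchange within a fixed number of steps. So $\pi(\rho)>0$. At an interchange at least two points enter, which gives $\check c_k<\hat c_k$ and hence $\pi(\rho)\le\bar\pi(\rho)$. At a gate the current set is cut at its own slope, so $\check c_k=\hat c_k$. Hence $\bar\pi(\rho)<1$. ■

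### A.3 The interior of the search

The *band* $\vartheta=(r,\gamma)$ is the region $|y-x'\gamma|\le r$. It cuts $S$ if $S$ contains all observations strictly inside it and none outside. Put
$$\Phi_n(S)=\{\#S/n,\ \hat\beta(S)\},\qquad\omega=(\log n/n)^{1/2}.$$
Let $\Phi(\vartheta)$ consist of the probability of the band and the population least squares coefficient within it.

Fix $\psi_2<1$ larger than every proportion under study. Restrict $r$ to a compact subinterval of $(0,\infty)$ whose interior contains $[u_{\psi_0},u_{\psi_2}]$, and restrict $\gamma$ to a small ball. There $\Phi$ has a Lipschitz derivative. By symmetry of $\mathsf f$,
$$\Phi(r,0)=\{\mathsf G(r),0\},\qquad \nabla\Phi(r,0)=\operatorname{diag}\{2\mathsf f(r),\rho_{\mathsf G(r)}I\}.$$
With high probability, uniformly over sets $S,\tilde S$ cut by such bands $\vartheta,\tilde\vartheta$,
$$|\Phi_n(S)-\Phi(\vartheta)|\le C\omega,\tag{A.3}$$
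$$|\Phi_n(S)-\Phi_n(\tilde S)-\Phi(\vartheta)+\Phi(\tilde\vartheta)|\le C(\omega|\vartheta-\tilde\vartheta|^{1/2}+\omega^2).\tag{A.4}$$

To verify these bounds, consider first the averages $n^{-1}\sum_S(1,x_iy_i,x_ix_i')$. Their summands are bounded. The differences of the summands between two bands have variance at most $C|\vartheta-\tilde\vartheta|$. Bernstein's inequality and a union bound give (A.3) and (A.4) for these averages on a grid of mesh $1/n$. They also show that at most $C\log n$ observations lie within $\mathrm O(1/n)$ of the boundary of any grid band. This extends the bounds to all cut sets. Finally, $\Phi_n$ is a smooth function of the averages. Passing to it adds only $\mathrm O(\omega|\vartheta-\tilde\vartheta|)$ in (A.4).

The set $S^{(j)}$ is cut by $\vartheta_j=(\hat r^{(j-1)},\hat\beta^{(j-1)})$. If the ball is small enough, the second component of $\Phi(r,\gamma)$ has norm at most $\bar\rho|\gamma|$ for some $\bar\rho<1$. By Assumption 2.2 and (A.3), the bands stay in the restricted domain and
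$$|\hat\beta^{(j)}|\le\bar\rho|\hat\beta^{(j-1)}|+C\omega .$$
Hence, with high probability,
$$\vartheta_j=(u_{j/n},0)+\mathrm O(\omega),\qquad m_0+\log^2n\le j\le n\psi_2.\tag{A.5}$$

**Proof of Theorem 3.1.** Write $u=u_\psi$, $\rho=\rho_\psi$ and $K=\lfloor n^{2/5}\rfloor$. For bands within $\mathrm O(n^{-2/5})$ of $(u,0)$, (A.4) gives
$$n\{\Phi_n(S)-\Phi_n(\tilde S)\}=\{a_n(r-\tilde r),\ n\rho(\gamma-\tilde\gamma)\}+\mathrm O(n^{3/10}\log n).\tag{A.6}$$
The remainder is $\mathrm o(K)$.

*A reference band.* We need a band close to the search that is chosen without using the observations outside it. Let $S^\circ$ consist of the observations in the band $(r^\circ,0)$, where $r^\circ=u-n^{-2/5}$. Put
$$\gamma^*=\hat\beta(S^\circ)/(1-\rho),\qquad r^*=r^\circ+(m-K-\#S^\circ)/a_n .$$
Let $S^*$ consist of the observations in $\vartheta^*=(r^*,\gamma^*)$. By (A.3), $\vartheta^*=(u,0)+\mathrm O(\omega)$, so this band contains the first. By (A.6),
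$$k=m-\#S^*=K+\mathrm o(K),\qquad e=a_n\{\hat\beta(S^*)-\gamma^*\}=\mathrm o(K).$$
These properties hold with high probability and are determined by the observations in the two bands. Condition on those observations. When the properties hold, the others are i.i.d. with the original law restricted to the complement of $\vartheta^*$.

*The position of the search.* By (A.5) and (A.6), for $|j-m|\le2K$,
$$n(\hat\beta^{(j)}-\gamma^*)=\rho n(\hat\beta^{(j-1)}-\gamma^*)+\mathrm o(K),\qquad a_n(\hat r^{(j-1)}-r^*)=j-\#S^*+\mathrm o(K).$$
Iterating the first relation gives $n(\hat\beta^{(j)}-\gamma^*)=\mathrm o(K)$ for $|j-m|\le K$. For $i\notin S^*$ define
$$t_i=a_n(|y_i-x_i'\gamma^*|-r^*),\qquad z_i=x_i\operatorname{sign}(y_i-x_i'\gamma^*).$$
For $K/2\le j\le3K/2$, the set $S^{(\#S^*+j)}$ is then the union of $S^*$ and a set $S_j$ of $j$ points with $t_i\le2K$. Put
$$b_j=a_n(\hat\beta^{(\#S^*+j)}-\gamma^*)=\mathrm o(K).$$
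At this step, a point with $t_i\le2K$ has absolute residual exactly $r^*+(t_i-z_i'b_j)/a_n$.

The least squares updating formula for $S\supset S^*$ is
$$\hat\beta(S)-\hat\beta(S^*)=\Big(\sum_Sx_ix_i'\Big)^{-1}\sum_{S\setminus S^*}x_i\{y_i-x_i'\hat\beta(S^*)\}.\tag{A.7}$$
For $S=S^*\cup S_j$, the matrix being inverted is $n\psi\{I+\mathrm O(\omega)\}$. Each term of the last sum is $uz_i+\mathrm O(\omega)$. Thus
$$b_j=e+\rho\sum_{S_j}z_i+\mathrm O(K\omega),\qquad K\omega\to0 .$$

*The Poisson approximation.* Conditionally, the points with $0<t_i\le2K$ form a binomial process. Relative to Lebesgue measure times the law of $z$, its intensity is
$$\frac{n-\#S^*}{1-\mathsf P(\text{band }\vartheta^*)}\cdot\frac{2\mathsf f(r^*+t/a_n+z'\gamma^*)}{a_n}=1+\mathrm O(\omega).$$
Its total variation distance from the unit rate marked Poisson process is $\mathrm O(K^2/n+K\omega)=\mathrm o(1)$. We can therefore couple it to a Poisson process on $t>0$, independent of $(e,k)$, so that the two agree on $t\le2K$ with high probability. Points with $t>2K$ lie above all the cutting planes. Lemma A.4(i) completes the proof. ■

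**Proof of Theorem 3.2.** The lower bound follows from Lemma A.4(ii) in the preceding construction, with any $\psi\in(\psi_1,\psi_2)$.

For the upper bound, let $1\le\ell\le\log^2n$, and write
$$n(\vartheta_{m+\ell}-\vartheta_m)=\Delta_m=(\Delta_m^r,\Delta_m^\gamma).$$
Use (A.4) and (A.5) on a slightly larger range of $m$. For any $\epsilon>0$ and large $n$ they give
$$\big|(\ell,\Delta^\gamma_{m+1})-\{2\mathsf f(u_{m/n})\Delta^r_m,\ \rho_{m/n}\Delta^\gamma_m\}\big|\le\epsilon|\Delta_m|+C_\epsilon\log n .$$
For small $\epsilon$, the first coordinate yields $|\Delta_m|\le C(\ell+|\Delta^\gamma_m|)+C_\epsilon\log n$. The second then yields
$$|\Delta^\gamma_{m+1}|\le(\bar\rho+C\epsilon)|\Delta_m^\gamma|+C\epsilon\ell+C_\epsilon\log n .$$
Iterate this $\log^2n$ times and use the first coordinate again. The result is
$$|\Delta_m^\gamma|+|2\mathsf f(u_{m/n})\Delta^r_m-\ell|\le C\epsilon\ell+C_\epsilon\log n .$$

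For small $\epsilon$ and large $C$, it follows that $\Delta^r_m>M|\Delta^\gamma_m|$ when $C\log n\le\ell\le\log^2n$. Then $S^{(m)}\subset S^{(m+\ell)}$. Larger lags follow by transitivity.

With $\ell=\lceil C\log n\rceil$, both $S^{(m)}$ and $S^{(m+1)}$ contain $S^{(m-\ell)}$, so $I_m\le\ell$. Finally,
$$\check r^{(m)}\ge\hat r^{(m-1)}-M|\hat\beta^{(m)}-\hat\beta^{(m-1)}| .$$
The bound on $\Delta_m$ with $\ell=1$ now gives $n(\hat r^{(m)}-\check r^{(m)})\le C\log n$. ■

### A.4 The end of the search

**Lemma A.5** *Consider finite searches without ties and with marks in the support of $z$. With at most $d$ points there is no interchange. With $d+1$ points an interchange can occur only from size $d-1$ to $d$, and only if every spacing $t_i-t_{i-1}$ is at most $2M^2(d+1)$. Moreover, $0<\kappa<\infty$.*

**Proof of Lemma A.5.** The first and last steps are always monotone. If $d\ge3$, then $z'z_0\le|z_0|^2$ throughout the support. The first selected point thus remains lowest at slope $z_0$, and the step from size one to two is monotone.

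If $d=4$, all marks have the same norm. Label the first two selected points $0$ and $1$. At slope $z_0+z_1$, the height of point $1$ exceeds that of point $0$ by $t_1-t_0>0$. Point $1$ also remains below every unselected point, since $z'z_1\le|z_1|^2$. So the step from size two to three is monotone. This proves the claims about the steps.

Slopes have norm at most $M(d+1)$. A spacing greater than $2M^2(d+1)$ therefore splits the search into two searches on fewer points, the second with shifted values of $t$. Neither has an interchange. Hence $\kappa<\infty$.

Positivity for $d=2$ follows from (4.1). For $d=3$, choose support points $w,v$ with $|w|<|v|$. Take marks near $(w,v,v,v)$ and $t_3<(|v|^2-|w|^2)/2$. At size two the slope is near $w+v$, so the first point is highest and leaves. For $d=4$, take marks near $(-v,v,v,v,v)$ and $t_4<|v|^2$. At size three the slope is near $v$, and again the first point leaves. ■

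**Proof of Theorem 4.1.** Write
$$K=K_n,\qquad\lambda=K\log n/n,\qquad\delta_n=(\log n)^{1/2}/n,$$
so that $K\lambda^d=1$. With high probability, $\max|\varepsilon_i|\le2(\log n)^{1/2}$, and both $\sum x_i\varepsilon_i$ and $\sum x_ix_i'-nI$ are $\mathrm O(n\omega)$. All sets $S,\tilde S$ that omit at most $3\tau K$ observations then satisfy
$$\sum_Sx_ix_i'=nI+\mathrm O(K),\quad|\hat\beta(S)|\le CK\delta_n,\quad|\hat\beta(S)-\hat\beta(\tilde S)|\le C\delta_n\#(S\triangle\tilde S).\tag{A.8}$$
The last bound follows by applying (A.7) with $S\cap\tilde S$ in place of $S^*$.

Define $r_0$ by $n\{1-\mathsf G(r_0)\}=2\tau K$. Within $\mathrm O(K\delta_n)$ of $r_0$, Mills' ratio gives $n\mathsf f\le C\lambda/\delta_n$. The grid argument of §A.3 then shows that, with high probability,
$$\#\{i:\ r\le|y_i-x_i'\gamma|\le r+D\}\le C(\lambda D/\delta_n+\log n)\tag{A.9}$$
whenever $|r-r_0|$, $|\gamma|$ and $D$ are $\mathrm O(K\delta_n)$.

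*A first set that the search visits.* Start from the band $(r_0,\gamma_0)$ with $\gamma_0=0$. Let $\gamma_{j+1}$ be the least squares fit within $(r_j,\gamma_j)$, and put
$$D_j=|\gamma_{j+1}-\gamma_j|,\qquad r_{j+1}=r_j+MD_j .$$
These bands are nested. By (A.8) and (A.9),
$$D_0\le CK\delta_n,\qquad D_{j+1}\le C(\lambda D_j+\delta_n\log n).\tag{A.10}$$
Hence $D_d\le C\delta_n\log n$.

Let $T_0$ consist of the observations in $(r_d,\gamma_d)$. It omits $2\tau K\{1+\mathrm o_{\mathsf P}(1)\}$ observations. Let $E_0$ be the larger band $\{r_d+\delta_n\log^2n,\hat\beta(T_0)\}$. Given the observations in $T_0$, the expected number of further observations in $E_0$ is $\mathrm O(\lambda\log^2n)=\mathrm o(1)$. With high probability there are none. At its own fit, $T_0$ is then separated from the other observations by a gap of at least $\frac12\delta_n\log^2n$.

Put $h=\#T_0$ and $\tilde D_j=|\hat\beta^{(j)}-\hat\beta(T_0)|$ for $h-d-1\le j<h$. Consider the $h$ smallest residuals at $\hat\beta^{(j)}$. This set differs from $T_0$ only in observations whose residuals at $\hat\beta(T_0)$ are within $2M\tilde D_j$ of the edge of $E_0$. It differs from $S^{(j+1)}$ in at most $d$ observations. So $\tilde D_j$ obeys the bounds (A.10), and $\tilde D_{h-1}\le C\delta_n\log n$. The gap now forces $S^{(h)}=T_0$.

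*Decomposition into clusters.* At stage $s$ we have a set $T_s$, consisting of all the observations in an explored band $E_s$. Given the history, the other $k_s=n-\#T_s$ observations are i.i.d. outside $E_s$. Let $R_1<R_2<\cdots$ be their absolute residuals at $\beta_s=\hat\beta(T_s)$, with $R_{k_s+1}=\infty$. Let $\nu$ be the first index with
$$R_{\nu+1}-R_\nu>100M^2\delta_n .$$
The first $\nu$ observations form a *cluster*. Add them to $T_s$ to obtain $T_{s+1}$, and let $E_{s+1}$ be the band $(R_\nu+100M^2\delta_n,\beta_s)$. Abandon the construction if $\nu>d+1$ or $R_1>3(\log n)^{1/2}$.

Give each observation of the cluster the coordinate $t=n(R-R_1)/R_1$, where $R$ is its residual, and the mark $z=x\operatorname{sign}(y-x'\beta_s)$. For a subset $T$ of the cluster, (A.7) gives
$$\hat\beta(T_s\cup T)-\beta_s=\frac{R_1}n\Big\{\sum_Tz_i+\mathrm O(K/n)\Big\}.\tag{A.11}$$
Its norm is at most $20M\delta_n$. In particular, $E_{s+1}\supset E_s$.

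The fits during stages $s$ and $s+1$ are within $40M\delta_n$ of $\beta_s$. They reduce the gap above $T_{s+1}$ by at most $80M^2\delta_n$. By induction, the Forward Search visits every $T_s$. Between two visits it performs the finite search on the cluster, with slope errors $\mathrm O(K/n)$.

*The probability of an interchange.* Call stage $s$ *regular* if $R_1$ exceeds the radius of $E_s$ by at least $20M^2\delta_n$. The band $(R_1,\beta_s)$ then contains $E_s$. Given the history, a stage is irregular with probability $\mathrm O(\lambda)$.

Condition also on $R_1$, and put $\lambda_s=k_sR_1^2/n\le C\lambda$. Here $R_1$ is of exact order $(\log n)^{1/2}$, and $R_1|\beta_s|\to0$. Consider any one of the other $k_s-1$ observations. By Mills' ratio, its density at bounded $t>0$ is at most $CR_1^2/n$, relative to Lebesgue measure times the law of $z$. At a regular stage the density is $\{1+\mathrm o(1)\}R_1^2/n$, and the first mark has density $1+\mathrm o(1)$. Consequently:

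- the conditional probability that $\nu>j$ is $\mathrm O(\lambda^j)$, for fixed $j$;
- clusters of $j+1$ points have conditional density $\mathrm O(\lambda^j)$ in their ordered coordinates and marks;
- at regular stages this density is $\lambda_s^j+\mathrm o(\lambda^j)$, uniformly over the permitted spacings.

There are $\mathrm O(K)$ stages and $K\lambda^{d+1}\to0$. So the construction is completed with high probability.

The slope errors in (A.11) matter only if two heights are within $\mathrm O(K/n)$ at one of finitely many slopes. Given the marks, this restricts the coordinates to a set of volume $\mathrm O(K/n)=\mathrm o(\lambda)$. Clusters of size $d$ or $d+1$ are therefore affected with probability $\mathrm o(\lambda^d)$.

Clusters of size at most two have no interchange. The only remaining case is $d=4$, $\nu=3$. An interchange then requires $t_j\le z_j'z_0-|z_0|^2+\mathrm O(K/n)\le\mathrm O(K/n)$ for both later points. This has probability $\mathrm O\{\lambda^2(K/n)^2\}=\mathrm o(\lambda^4)$.

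The permitted spacings in $t$ include all values up to $100M^2/3$, which exceeds $2M^2(d+1)$. By Lemma A.5, the conditional probability of an interchange is thus $\kappa\lambda_s^d+\mathrm o(\lambda^d)$ at a regular stage, and $\mathrm O(\lambda^d)$ otherwise. With high probability no stage has more than one interchange.

*Summation.* The number of irregular stages is $\mathrm O_{\mathsf P}(K\lambda)$. So is the number of values of $k\le\tau K$ that the sequence $k_s$ skips. Further, $R_1$ is within $M|\beta_s|$ of the $k_s$th largest $|\varepsilon_i|$. For every $\epsilon>0$, uniformly in $\epsilon K\le k_s\le\tau K$, this gives
$$R_1^2=\frac{2\log n}{d+1}\{1+\mathrm o_{\mathsf P}(1)\}.$$
The stages with $k_s<\epsilon K$ contribute $\mathrm O(\epsilon)$. The conditional probabilities for the stages with $k_s\le\tau K$ therefore sum to
$$\kappa\Big(\frac{2\lambda}{d+1}\Big)^d\sum_{k\le\tau K}(k/K)^d+\mathrm o_{\mathsf P}(1)=\mu(\tau)+\mathrm o_{\mathsf P}(1).$$
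A cluster straddling the first counted step has an interchange with probability $\mathrm o(1)$.

A count of adapted events is asymptotically Poisson with mean $\mu$ if the sum of their conditional probabilities tends to $\mu$ and the largest of them tends to zero, both in probability, see Freedman (1974). The theorem follows. ■

### A.5 The location model

**Proof of Theorem 5.1.** Write the points with marks $\pm1$ as $t=2a_j^\pm$. Let $N^\pm$ be the counting functions of the $a_j^\pm$, with $N^\pm(0)=0$. They are independent unit rate Poisson processes.

A cut set is described by two counts $(k^+,k^-)$, and its slope is $\rho(k^+-k^-)$. One step of the search replaces the counts by
$$\{N^+(v+\rho k^+),\ N^-(v+\rho k^-)\},$$
where $v$ is chosen so that their sum increases by one. Define
$$D^\pm(w)=\min\{j\in\mathbb Z:\ N^\pm(w+\rho j)\le j\}.$$
This is finite because $\rho<1$, and equality holds at the minimum.

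Suppose $k^\pm\le D^\pm(w)$, not both with equality. If the new plus count exceeded $D^+(w)$, we would have $v>w$. The new minus count would then be at least $N^-(w+\rho k^-)$. This is at least $k^-$, and at least $k^-+1$ if $k^-<D^-(w)$. The sum would increase by at least two, which is impossible. The same argument applies with the signs reversed. So the search stays below $\{D^+(w),D^-(w)\}$ until it reaches that pair.

The starting pair $(0,0)$ lies below $\{D^+(w),D^-(w)\}$ when
$$w>w_0=\max_\pm\sup_{s\le0}\{s-\rho N^\pm(s)\}.$$
The process $s-\rho N^\pm(s)$ first passes above $w$ at time $w+\rho D^\pm(w)$. Thus $D^\pm$ counts the customers served in a queue with arrivals $N^\pm$ and service time $\rho$, and $w$ measures accumulated idle time.

For $w>w_0$, the busy periods of the two queues occur at independent unit rate Poisson times in $w$. Each gives a run of the search. The number of customers in a busy period has the stated Borel distribution, with mean $1/(1-\rho)$, see Takács (1967). This proves the claims about the runs and their end sets.

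Consider a plus run at level $w$. Let
$$X=w+\rho D^-(w)-a^-_{D^-(w)}$$
be the time since the last arrival in the idle minus queue. Until an interchange occurs, the minus count stays fixed and the plus count rises one at a time. From plus count $j-2$, the next step is an interchange exactly when
$$a_j^+-\rho(j-2)<w-X .$$
Customer $j$ waits for a time $w+\rho(j-1)-a_j^+$, and the workload just after that arrival is larger by $\rho$. So the run has an interchange exactly when its maximal workload exceeds $X+2\rho$.

The function $\mathsf W$ is also the distribution function of $\sup_{s\ge0}\{\rho N^+(s)-s\}$. This process has no downward jumps. Start it at $\rho$ and apply the strong Markov property on hitting zero. This gives Takács' formula $\mathsf W(y-\rho)/\mathsf W(y)$ for the probability that the maximal workload is at most $y$.

Plus runs start at Poisson times independent of the minus queue. The long run law of $X$ is therefore that of the time since the last arrival in a stationary queue, given that it is empty. Unconditionally, that time is standard exponential and independent of the last customer's waiting time. So $X$ has density
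$$\exp(-x)\mathsf W(x-\rho)/(1-\rho),\qquad x>\rho .$$
By the ergodic theorem, the proportion of runs with an interchange converges to
$$\mathsf E\{1-\mathsf W(X+\rho)/\mathsf W(X+2\rho)\}.$$
There are $1-\rho$ runs per step, which gives $\Lambda(\rho)$. Finally, the expected proportion of interchanges converges to $\pi(\rho)$ by Theorem 2.1. Hence $\pi(\rho)\ge\Lambda(\rho)$. ■
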